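# Learning Equilibria of Gaussian Process Games With a Dimension-free Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy payoff queries are needed to find a mixed equilibrium of a continuous game whose payoffs are drawn from a Gaussian process (GP) with Matérn smoothness $\nu$. Analyses based on the information gain need about $\epsilon^{-2-D/\nu}$ queries, where $D$ is the dimension of the joint action space. We show that the exponent need not grow with the dimension. Our algorithm, Tree-Hedge, finds an $\epsilon$-coarse correlated equilibrium, and hence an approximate Nash equilibrium of a zero-sum game, with $\tilde O(\epsilon^{-2-\min\{2,d/\nu\}})$ queries, where $d$ is the largest dimension of one player's action. This is $\tilde O(\epsilon^{-4})$ for every fixed dimension, smoothness and number of players. The bound holds for any known bounded Lipschitz prior mean and depends only polylogarithmically on its Lipschitz constant. We also prove that the exponent is optimal over this class of priors.

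## 1 Introduction

Many design problems are games with expensive payoffs. A controller is tuned against disturbances in a simulator, or a patrol schedule is tested against simulated attackers. The actions are continuous, and a good solution usually has to randomize. A common approach is to model the payoffs with a GP and to choose the simulations sequentially.

The known guarantees for this approach deteriorate quickly with the dimension. They depend on the maximum information gain, which measures the cost of learning the payoff everywhere. For optimization over a ball of the reproducing kernel Hilbert space (RKHS), such deterioration is unavoidable. Scarlett et al. (2017), who proved this, suggested that the rates could be much milder for a function drawn from the prior. That has since been confirmed in several settings where a single maximizer is sought. To our knowledge, the question has remained open for mixed equilibria.

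The difficulty is that a random function has few near-maximizers, whereas an equilibrium strategy is chosen, as a function of the payoff, to make the opponent indifferent among many actions.

**Main contribution.** We prove that $\tilde O(\epsilon^{-2-\min\{2,d/\nu\}})$ queries suffice under a Matérn prior (Theorem 1). We also prove that this exponent is necessary for a suitable known prior mean (Theorem 2). For two players with six-dimensional actions and $\nu=3/2$, the information gain gives the exponent $10$, a uniform grid gives $8$, and we obtain $4$. The proof has three main ingredients.

- The payoff against a mixed strategy is smoother than the payoff against a pure one. We measure its local variation by a quantity that adapts to the spread of the opponents' play.
- Along *every* sequence of $T$ opponent moves, only $\tilde O(T)$ cells of a partition tree ever contain a near-best response. Uniformity is needed because the moves depend on the payoff.
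- We run exponential weights on estimated payoffs that are accurate only in aggregate. A dyadic martingale argument controls the accumulated error.

**Organization.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 describes the algorithm. Section 5 states the bounds, Section 6 discusses computation, and Section 7 concludes. The proofs are in Appendices A and B.

## 2 Related Work

### 2.1 Games with unknown payoffs

Sessa et al. (2019, 2020) combine multiplicative weights with GP confidence bounds, for no-regret play and for robust mixed strategies. Bogunovic et al. (2018) treat pure max-min solutions, and Tay et al. (2023) treat Nash equilibria. These guarantees involve the maximum information gain $\gamma_T$ of Srinivas et al. (2010). Take the Matérn rate $\gamma_T=\tilde O(T^{D/(2\nu+D)})$ (Vakili et al., 2021). Even with the logarithmic confidence widths available in the Bayesian setting, this type of analysis gives $\tilde O(\epsilon^{-2-D/\nu})$ queries.

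Alternatively, each player can run an adversarial bandit algorithm on a uniform grid (Auer et al., 2002; Kleinberg, 2004). Efficient best responses alone would not remove the dependence on the grid size: for general games, Hazan and Koren (2016) prove a polynomial lower bound even with a best-response oracle.

**Table 1.** Query bounds for mixed equilibria under a Matérn prior, up to logarithmic factors.

| Approach | Exponent of $1/\epsilon$ | Bounded as the dimension grows |
|---|---|---|
| Information gain | $2+D/\nu$ | No |
| Adversarial bandits on a uniform grid | $2+d/\min\{\nu,1\}$ | No |
| This paper | $2+\min\{2,d/\nu\}$ | Yes |

### 2.2 Bayesian rates for a single maximizer

Scarlett (2018), Iwazaki (2025), and Takeno and Iwazaki (2026) obtain regret near $\sqrt T$ for sufficiently smooth priors. They use the growth of the sample path around its unique maximizer. Grill et al. (2018) and Wang et al. (2022) count near-maximizers of a Brownian motion. All of these arguments concern one random function. We need a statement about exponentially many averages of the payoff at once.

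### 2.3 Adaptive discretization and other tools

Refining only the promising cells of a partition goes back to Kleinberg et al. (2008) and Bubeck et al. (2011). We use the GP form of this technique, in which posterior estimates are combined with a depth-dependent bound on the variation within a cell. It is due to Shekhar and Javidi (2018), and Nika et al. (2025) use it to discard cells under a multi-output GP. Podimata and Slivkins (2021) combine adaptive discretization with exponential weights for adversarial Lipschitz bandits.

Our outer loop is randomized self-play (Grigoriadis and Khachiyan, 1995; Freund and Schapire, 1999) with a changing set of experts, as in Freund et al. (1997). Lemma 3 is in the spirit of the winner-gap bounds of smoothed analysis (Beier and Vöcking, 2006). The dyadic splitting in Lemma 6 is the one used in the Rademacher–Menshov inequality.

## 3 Background and formulation

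### 3.1 Games and equilibria

There are $M\ge2$ players. Player $i$ chooses an action in $[0,1]^{d_i}$, with $d_i\ge1$, and has payoff $f_i:[0,1]^D\to\mathbb R$. Here $D=\sum_i d_i$, and we put $d=\max_i d_i$.

**Definition 1.** A distribution $\pi$ on $[0,1]^D$ is an **$\epsilon$-coarse correlated equilibrium** ($\epsilon$-CCE) if
$$\mathbb E_{a\sim\pi}[f_i(x,a_{-i})-f_i(a)]\le\epsilon\qquad\text{for all } i \text{ and all } x\in[0,1]^{d_i}.$$

In a zero-sum game, $M=2$ and $f_1=-f_2=f$. The **gap** of a pair $(p,q)$ of mixed strategies is $\sup_x f(x,q)-\inf_y f(p,y)$. A measure in an argument of $f$ always denotes integration against that measure. Adding the two players' inequalities shows that the marginals of an $\epsilon$-CCE have gap at most $2\epsilon$.

### 3.2 Prior knowledge on the payoffs

We have $f_i=m_i+g_i$. The means $m_i$ are known, and $(g_1,\dots,g_M)$ is a centered multi-output GP with continuous paths and known law. Its components may be dependent.

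A query $(i,a)$ returns $f_i(a)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. A single learner chooses all the queries, using past answers and private randomness. The posterior is then Gaussian, and its mean and covariance are given by the same formulas as for a fixed design.

### 3.3 Cells and stencils

A **cell** of depth $h$ is one of the dyadic cubes of side $2^{-h}$ that partition a unit cube. Fix an odd integer $\ell>\nu+D/2$. The **stencil** $Z_c$ of a cell $c$ is the product grid with relative coordinates $(2j-1)/(2\ell)$, $1\le j\le\ell$. It lies in the interior of $c$ and contains its center.

Let $w_z$, $z\in Z_c$, be the Lagrange interpolation weights. They reproduce polynomials of degree less than $\ell$ in each variable. The sum $\sum_z|w_z(x)|$ is bounded for $x\in c$, uniformly over cells.

## 4 Tree-Hedge algorithm

**Intuition.** Each player runs exponential weights for $T$ rounds against the moves of the others. Only actions whose cumulative payoff is within about $\sqrt T$ of the best receive appreciable weight. In each round, we locate these actions by descending the tree of cells and discarding cells that are clearly worse. A cell costs $O(T)$ queries over the whole run, so the query complexity is determined by the number of cells ever visited.

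We describe the steps for one player and omit the index $i$. A profile is written $(x,y)$, where $x$ is this player's action and $y$ collects the others.

### 4.1 Modeling

The inputs are a horizon $T$, a failure probability $\delta$, and a Lipschitz constant $\Lambda$ of the means. For sufficiently large constants $C_0$ and $C_1$, set
$$L=\Big\lceil C_0\log_2\frac{2T(1+\Lambda)}{\delta}\Big\rceil,\qquad \Delta=C_1L^2\sqrt T,\qquad \rho=12C_1L^2 .$$
The player's **grid** $X$ consists of the centers of the cells of depth $L$.

For a finite counting measure $n$ on the opponents' actions, define
$$V_h(n)=2^{-h\nu}\Big(\sum_{c'}n(c')^2\Big)^{1/2},$$
where $c'$ ranges over the depth-$h$ cells of $[0,1]^{D-d_i}$. Since counts are nonnegative,
$$V_{h+1}(n)\le2^{-\nu}V_h(n),\qquad V_h(n)^2+V_h(n')^2\le V_h(n+n')^2. \tag{1}$$

Let $y_t$ be the opponents' move in round $t$, and put
$$n_t=\sum_{s\le t}\delta_{y_s},\qquad F_t(x)=f(x,n_t),\qquad h_t=\min\{h\ge 0:V_h(n_t)\le\sqrt T\}.$$
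The target depth $h_t$ is nondecreasing in $t$. It is at most $L$, because $V_h(n_t)\le2^{-h\nu}T$.

We write $\mu_t$ for the posterior mean of $f$ after all players' queries in round $t$, with $\mu_0=m$. The player keeps an **active set** $A_t\subseteq X$ and **scores** $U_t(x)$ for $x\in A_t$. Initially $A_0=X$ and $U_0=0$. Each round has three phases, and all players complete one phase before the next begins.

### 4.2 Playing phase

Draw $x_t$ from the distribution
$$p_t(x)\propto\exp\big(U_{t-1}(x)/\sqrt T\big),\qquad x\in A_{t-1},$$
independently of the other players. Query $f$ at the resulting profile $a_t=(x_t,y_t)$.

### 4.3 Refining/discarding phase

Let $\mathcal C_{t,0}$ consist of the root cell. For $h=0,\dots,h_t$, do the following.

1. For each $c\in\mathcal C_{t,h}$, $z\in Z_c$ and $s\le t$, query $f(z,y_s)$, unless the query with label $(c,z,s)$ has already been made.
2. If $h<h_t$, let $\hat F$ be the current posterior mean of $F_t$. Let $\hat F^*$ be its maximum over the grid points in the cells of $\mathcal C_{t,h}$. **Keep** a cell $c\in\mathcal C_{t,h}$ if
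$$\max_{x\in c\cap X}\hat F(x)\ge\hat F^*-\rho V_h(n_t).$$
The children of the kept cells form $\mathcal C_{t,h+1}$.

The active set $A_t$ consists of the grid points in the cells of $\mathcal C_{t,h_t}$. A cell discarded in one round may return in a later one.

### 4.4 Scoring phase

For $x\in A_t$, set
$$U_t(x)=\begin{cases}U_{t-1}(x)+\mu_{t-1}(x,y_t)&\text{if }x\in A_{t-1}\text{ and }h_t=h_{t-1},\\ \mu_t(x,n_t)&\text{otherwise.}\end{cases}$$
We call the second case a **reset**.

### 4.5 Termination

After round $T$, return the empirical distribution of $a_1,\dots,a_T$.

## 5 Sample complexity bounds

We state the assumption first, then the upper bound with a sketch of its proof, and then the lower bound.

**Assumption 1.** Each $m_i$ is $\Lambda$-Lipschitz and satisfies $|m_i|\le B$. Each $g_i$ has variance at most $1$ and a stationary covariance whose spectral density $S_i$ satisfies
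$$c_-(1+|\omega|^2)^{-\nu-D/2}\le S_i(\omega)\le c_+(1+|\omega|^2)^{-\nu-D/2},\qquad\omega\in\mathbb R^D,$$
for some $\nu,c_-,c_+>0$.

This covers Matérn kernels of every smoothness and length scale. From now on, $C$ denotes a constant that depends only on $\nu,d_1,\dots,d_M,B,\sigma,c_\pm$ and may change from line to line.

**Theorem 1.** *Let Assumption 1 hold and let $\epsilon,\delta\in(0,1/2)$. For a suitable $T$, with probability at least $1-\delta$ over the payoffs, the noise and its own randomness, Tree-Hedge returns an $\epsilon$-CCE and makes at most*
$$C\,\epsilon^{-2-\min\{2,\,d/\nu\}}\Big(\log\frac{2+\Lambda}{\epsilon\delta}\Big)^{15+3d/\nu}$$
*queries.*

*Sketch of the proof.* Interpolating $F_t$ on a cell of depth $h$ has error of order $V_h(n_t)$. Each cell also carries an independent Gaussian component of the same order, which makes near ties between cells unlikely. For a fixed sequence of $T$ moves, the number of cells that are ever near the top has an exponential tail beyond $\tilde O(T)$. This tail allows a union bound over all $\exp(\tilde O(T))$ sequences. The algorithm therefore visits $\tilde O(T)$ cells and makes $\tilde O(T^2)$ queries. Separately, the scores stay within $\tilde O(\sqrt T)$ of $F_t$. Except in $O(L)$ rounds, actions enter the active set with negligible weight. Each player thus has regret $\tilde O(\sqrt T)$, and $T=\tilde O(\epsilon^{-2})$ suffices.

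**Remark 1.** The exponent of $1/\epsilon$ is at most $4$, but the constant and the power of the logarithm do depend on the dimension. We have not optimized them.

**Theorem 2.** *Consider zero-sum games with $d_1=d$, and fix a covariance satisfying Assumption 1. There are constants $B$ and $C$ such that the following holds for every sufficiently small $\epsilon$. There is a mean $m$, with $|m|\le B$ and Lipschitz constant at most $\epsilon^{-C}$, for which every algorithm that makes at most*
$$C^{-1}\epsilon^{-2-\min\{2,\,d/\nu\}}$$
*queries returns a pair with gap at most $\epsilon$ with probability less than $1/2$. When $d=2\nu$, the displayed budget is divided by $\log^2(1/\epsilon)$.*

**Remark 2.** Theorem 1 applies to the means in Theorem 2, so the two bounds agree up to logarithmic factors. The hard mean depends on $\epsilon$. For the zero mean, Theorem 1 holds, but we do not claim that it is tight.

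## 6 Computational complexity analysis

**Modeling.** Maintaining the posterior takes time polynomial in the number of queries.

**Refining and scoring.** A direct implementation evaluates posterior means at all $2^{Ld_i}$ grid points of each player. The total time is polynomial in $1/\epsilon$, $1/\delta$ and $1+\Lambda$, with a degree that depends on $d$ and $\nu$. The dimension-free exponent therefore concerns queries only.

## 7 Conclusion

Under Matérn priors, coarse correlated equilibria and zero-sum Nash equilibria can be learned with $\tilde O(\epsilon^{-4})$ noisy queries in any fixed dimension. Over known bounded means with polynomial Lipschitz constants, the optimal exponent is $2+\min\{2,d/\nu\}$. The exact exponent for the zero mean remains open. So does the case in which each player observes only the payoffs of the profiles actually played.

# Appendix

## A The proof of Theorem 1

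Section A.1 collects three facts about Gaussian variables. Section A.2 defines two events of high probability. Sections A.3 and A.4 analyze the algorithm on these events. We use the following additional notation.

| Symbol | Meaning |
|---|---|
| $F_t^*$ | $\max_{x\in X}F_t(x)$ |
| $n_I$ | $\sum_{s\in I}\delta_{y_s}$ |
| $u_t(x)$ | $\mu_{t-1}(x,y_t)$ |
| $v_t(x,n)$ | posterior variance of $f(x,n)$ after round $t$ |
| $R_t(x)$ | $\mu_t(x,n_t)-\mu_{t-1}(x,n_t)$ |
| $W_t(x)$ | $v_{t-1}(x,n_t)-v_t(x,n_t)$ |

We repeatedly use $T\le2^L$ and $\delta\ge2^{-L}$. By Assumption 1 and Kolmogorov's continuity theorem, the Hölder norm of $g_i$ with exponent $\min\{\nu,1\}/2$ has finite expectation.

### A.1 Preliminary results

We first show that $V_h$ bounds the interpolation error.

**Lemma 1.** *Let $c$ be a cell of depth $h$ and let $x\in c$.*

*(a) For every deterministic finite counting measure $n$,*
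$$\operatorname{Var}\Big(g(x,n)-\sum_{z\in Z_c}w_z(x)g(z,n)\Big)\le CV_h(n)^2 .$$

*(b) Once the queries $(c,z,s)$ have been made for all $z\in Z_c$ and $s\in I$, the posterior variance of $f(x,n_I)$ is at most $C(V_h(n_I)^2+|I|)$.*

*Proof.* Put $r=2^{-h}$ and $d'=D-d_i$. Polynomial reproduction and Taylor's theorem give
$$\Big|e^{\mathrm i\omega\cdot x}-\sum_z w_z(x)e^{\mathrm i\omega\cdot z}\Big|\le C\min\{1,(r|\omega|)^\ell\}.$$
Hence the variance in (a) is at most $C\int_{\mathbb R^{d'}}|\hat n(\xi)|^2J(\xi)\,d\xi$, where $\hat n$ is the Fourier transform of $n$ and
$$J(\xi)=\int_{\mathbb R^{d_i}}\min\{1,(r|\omega|)^{2\ell}\}\,(|\omega|^2+|\xi|^2)^{-\nu-D/2}\,d\omega .$$
Replacing the minimum by $1$ gives $J(\xi)\le C|\xi|^{-2\nu-d'}$. Dropping $|\xi|^2$ gives $J(\xi)\le Cr^{2\nu+d'}$, where the integral converges because $\ell>\nu+D/2$. Thus
$$J(\xi)\le Cr^{2\nu+d'}(1+r^2|\xi|^2)^{-\nu-d'/2}.$$
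The Fourier transform of $(1+|\xi|^2)^{-\nu-d'/2}$ is a Matérn kernel, and is bounded by $Ce^{-|y|/2}$. The variance is therefore at most
$$Cr^{2\nu}\sum_{c',c''}n(c')n(c'')e^{-\operatorname{dist}(c',c'')/(2r)}\le Cr^{2\nu}\sum_{c'}n(c')^2,$$
using $2n(c')n(c'')\le n(c')^2+n(c'')^2$. This proves (a).

For (b), regard the realized queries and moves as fixed. The posterior variance is the least mean squared error of an affine estimator under this fixed design. Subtract the known mean from the answers, interpolate them with the weights $w_z(x)$, and sum over $s\in I$. By (a), this estimates $g(x,n_I)$ with mean squared error at most $CV_h(n_I)^2+C\sigma^2|I|$. ∎

Next, we extract independent local components. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. For a depth-$h$ cell $Q$ with center $z$, in any dimension, put
$$\varphi_Q(a)=\prod_j\varphi\big(2^h(a_j-z_j)\big).$$
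Then $\varphi_Q=1$ on $Q$ and $\varphi_{c\times c'}(x,y)=\varphi_c(x)\varphi_{c'}(y)$. The **color** of a cell is the vector of parities of its integer coordinates. Distinct cells of the same depth and color have bumps with disjoint supports.

**Lemma 2.** *There is a constant $\kappa>0$ such that, for every $h$, the process $g$ has the law of*
$$g^\circ+\kappa2^{-h\nu}\sum_Q\xi_Q\varphi_Q .$$
*Here $Q$ ranges over the depth-$h$ cells of $[0,1]^D$, the $\xi_Q$ are independent standard Gaussians, and $g^\circ$ is an independent centered GP.*

*Proof.* Let $r=2^{-h}$ and $u=\sum_Q\alpha_Q\varphi_Q$. The supports have bounded overlap. By Plancherel's theorem,
$$\int|\hat u(\omega)|^2(1+|\omega|^2)^j\,d\omega\le Cr^{D-2j}\|\alpha\|_2^2$$
for $j=0$ and $j=\ell$. Hölder's inequality extends this to $j=\nu+D/2$. For a finitely supported signed measure $\lambda$, the Cauchy–Schwarz inequality and the lower bound on the spectral density now give
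$$\Big(\int u\,d\lambda\Big)^2\le Cr^{-2\nu}\|\alpha\|_2^2\,\operatorname{Var}\Big(\int g\,d\lambda\Big).$$
Choose $\alpha_Q=\int\varphi_Q\,d\lambda$. With $\kappa^2=1/C$, we obtain
$$\kappa^2r^{2\nu}\sum_Q\Big(\int\varphi_Q\,d\lambda\Big)^2\le\operatorname{Var}\Big(\int g\,d\lambda\Big).$$
So subtracting $\kappa^2r^{2\nu}\sum_Q\varphi_Q\otimes\varphi_Q$ from the covariance of $g$ leaves a positive semidefinite kernel. Take it as the covariance of $g^\circ$. ∎

The third lemma counts near ties in $T$ competitions that share the same random perturbations.

**Lemma 3.** *Let $\gamma_1,\dots,\gamma_J$ be independent standard Gaussians. Let $\beta_{c,t}$ be real numbers, where $1\le c\le J$ and $t$ ranges over a nonempty set of at most $T$ elements. Let $0<\theta\le(2\sqrt{2\log J}+4)^{-1}$. Call $c$ a contender if, for some $t$,*
$$\beta_{c,t}+\gamma_c\ge\max_{c'}(\beta_{c',t}+\gamma_{c'})-\theta .$$
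*For every $K\ge0$, the probability of at least $T+K$ contenders is at most $eJ^T2^{-K}$.*

*Proof.* We claim that, for every real $\tau$,
$$\mathbb P(\tau-\theta\le\gamma_1\le\tau)\le\mathbb P(\gamma_1>\tau)+1/J. \tag{2}$$
If $\tau-\theta\ge\sqrt{2\log J}$, the left side is at most $1/J$. Otherwise, recall that the Gaussian hazard rate at $s$ is at most $\max\{s,0\}+1$. This gives
$$\mathbb P(\gamma_1>\tau-\theta)\le e^{\theta(\sqrt{2\log J}+2)}\,\mathbb P(\gamma_1>\tau)\le2\,\mathbb P(\gamma_1>\tau),$$
which proves (2).

Fix a map $t\mapsto w(t)\in\{1,\dots,J\}$, and condition on the Gaussians indexed by its image. For $c$ outside the image, set
$$\tau_c=\min_t\big(\beta_{w(t),t}+\gamma_{w(t)}-\beta_{c,t}\big).$$
Consider the product, over these $c$, of
$$\mathbf 1\{\gamma_c\le\tau_c\}+\mathbf 1\{\tau_c-\theta\le\gamma_c\le\tau_c\}.$$
By independence and (2), its expectation is at most $(1+1/J)^J\le e$.

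Suppose that $w(t)$ is a maximizer for every $t$. Then every factor is at least $1$, and the factor of each contender is $2$. If there are at least $T+K$ contenders, the product is at least $2^K$. Markov's inequality and a union bound over the at most $J^T$ maps finish the proof. ∎

### A.2 Two good events

**Lemma 4 (the first good event).** *With probability at least $1-\delta/2$, the following hold for every player, with constants independent of $\rho$.*

*(a) Whenever $\hat F$ is computed in round $t$, and at the end of round $t$, every $F_t(x)$, $x\in X$, is within $C\sqrt L$ posterior standard deviations of its posterior mean.*

*(b) For all grid profiles $a$ and $0\le t\le T$, both $|f(a)|$ and $|\mu_t(a)|$ are at most $b:=C\sqrt L$.*

*(c) For all $x\in X$ and $0\le s_0<t\le T$,*
$$\Big|\sum_{s=s_0+1}^tR_s(x)\Big|\le\frac1{2\sqrt T}\sum_{s=s_0+1}^tW_s(x)+CL\sqrt T .$$

*(d) $\sum_{t\le T}\big(\langle p_t,u_t\rangle-f(a_t)\big)\le CL\sqrt T$.*

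*(e) $|f(a)-f(a')|\le1/T$ whenever $\|a-a'\|_\infty\le2^{-L}$.*

*Proof.* We allow failure probability $\delta/(10M)$ for each part and each player.

Part (a) is a union of $2^{O(L)}$ Gaussian tail bounds, each applied to the posterior at a bounded stopping time. The same argument gives $|f(a)-\mu_t(a)|\le C\sqrt L$ for all grid profiles and all $t$. Since $|\mu_0|\le B$, part (b) follows.

For (c), note that $n_s$ is known before the queries of round $s$. Each such query changes the posterior mean of $f(x,n_s)$ by a conditionally centered Gaussian. Its conditional variance equals the decrease in the posterior variance. Hence, for fixed $x$, $s_0$ and sign,
$$\exp\Big(\pm\frac1{\sqrt T}\sum_{s=s_0+1}^tR_s(x)-\frac1{2T}\sum_{s=s_0+1}^tW_s(x)\Big)$$
is a martingale in $t$ with mean one. Apply Ville's inequality and a union bound.

For (d), let $Y_t$ be the answer to the player's query at $a_t$. The $t$th summand equals
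$$\big(\langle p_t,u_t\rangle-u_t(x_t)\big)+\big(\mu_{t-1}(a_t)-Y_t\big)+\big(Y_t-f(a_t)\big).$$
The first term has mean zero given the past and $y_t$. Multiply it by the indicator that $|\mu_{t-1}|\le b$ on the grid. Azuma's inequality then bounds its sum by $Cb\sqrt{LT}$, and all the indicators equal $1$ under (b). The second term is observed in round $t$, and given the past and $a_t$ it is a centered Gaussian with variance at most $1+\sigma^2$. The third term is the query noise. The last two sums are therefore each at most $C\sqrt{LT}$ with the required probability.

For (e), apply Markov's inequality to the Hölder norm of $g$, use that $m$ is $\Lambda$-Lipschitz, and take $C_0$ large. ∎

The second event concerns only the payoffs.

**Lemma 5 (the second good event).** *With probability at least $1-\delta/2$, the following holds for every player, every sequence $y_1,\dots,y_T$ of opponent grid profiles, and every $h\le L$. At most $CTL^{2+5d/(2\nu)}$ cells $c$ of depth $h$ satisfy*
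$$\max_{x\in c\cap X}F_t(x)\ge F_t^*-2\rho V_h(n_t)\quad\text{for some }1\le t\le T. \tag{3}$$

*Proof.* Put $\theta=(2\sqrt{2dL}+4)^{-1}$. Let $j\ge0$ be the least integer with $4\rho2^{-j\nu}\le\kappa\theta$. Then $2^{jd}\le CL^{5d/(2\nu)}$. If $h<j$, there are at most $2^{jd}$ cells of depth $h$. We may therefore assume $k:=h-j\ge0$.

Fix the player, the sequence and $h$. If $c$ satisfies (3) at time $t$, then by (1) its depth-$k$ ancestor contains a grid point $x$ with
$$F_t(x)\ge F_t^*-\tfrac12\kappa\theta V_k(n_t). \tag{4}$$
We count the depth-$k$ cells with this property.

The number $2^{k\nu}V_k(n_t)$ is nondecreasing in $t$ and lies in $[1,T]$. So $\{1,\dots,T\}$ splits into at most $L+1$ intervals on each of which $V_k(n_t)\le2V_k(n_{t_0})$, where $t_0$ is the first time of the interval. Fix one interval and one color of the player's depth-$k$ cells.

Apply Lemma 2 at depth $k$. Define vectors indexed by the opponents' cells $c'$:
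$$\xi_c=(\xi_{c\times c'})_{c'},\qquad \bar n_t=\Big(\int\varphi_{c'}\,dn_t\Big)_{c'},\qquad \mathbf e=\bar n_{t_0}/\|\bar n_{t_0}\|_2 .$$
Then
$$F_t(x)=(m+g^\circ)(x,n_t)+\kappa2^{-k\nu}\sum_c\varphi_c(x)\langle\xi_c,\bar n_t\rangle .$$
For the cells of the chosen color, put $\gamma_c=\langle\xi_c,\mathbf e\rangle$. Condition on $g^\circ$, on the $\xi_c$ of the other colors, and on all components orthogonal to $\mathbf e$. The $\gamma_c$ remain independent standard Gaussians.

On a cell $c$ of the chosen color, $\varphi_c=1$ and the other bumps of that color vanish. Hence, for $t$ in the interval,
$$\max_{x\in c\cap X}F_t(x)=\lambda_t(\beta_{c,t}+\gamma_c),\qquad\lambda_t=\kappa2^{-k\nu}\langle\mathbf e,\bar n_t\rangle,$$
where the numbers $\beta_{c,t}$ are fixed by the conditioning. Coordinatewise, $\bar n_t\ge\bar n_{t_0}\ge(n_{t_0}(c'))_{c'}\ge0$. Therefore
$$\lambda_t\ge\kappa V_k(n_{t_0})\ge\tfrac12\kappa V_k(n_t).$$
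So every cell of this color that satisfies (4) during the interval is a contender in the sense of Lemma 3. The probability of at least $T+K$ such cells is at most $e\,2^{dLT-K}$.

There are at most $2^{DLT}$ sequences. With $K=CLT$, a union bound covers all players, sequences, depths, intervals and colors. Each depth-$k$ cell has at most $2^{jd}$ descendants at depth $h$. The number of cells satisfying (3) is thus at most $2^{jd}\,2^d(L+1)(T+K)$. ∎

### A.3 Results that hold under the good events

From here on, we assume the events of Lemmas 4 and 5.

**Lemma 6 (the scores are accurate).** *If $C_1$ is large enough, then $|U_t(x)-F_t(x)|\le\Delta$ for all $t$ and all $x\in A_t$.*

*Proof.* Let $s_0\le t$ be the last round in which the score of $x$ was reset, with $s_0=0$ if there was none. For $s_0\le s\le t$, we have $x\in A_s$ and $h_s=h_t=:h$. Lemma 1(b) gives
$$v_s(x,n_I)\le C\big(V_h(n_I)^2+|I|\big)\qquad\text{for }s_0\le s\le t,\ I\subseteq\{1,\dots,s\}. \tag{5}$$
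Since $V_h(n_t)^2\le T$, Lemma 4(a) yields $|\mu_t(x,n_t)-F_t(x)|\le C\sqrt{LT}$. Telescoping the score update gives
$$U_t(x)=\mu_t(x,n_t)-\sum_{s=s_0+1}^tR_s(x).$$
By Lemma 4(c), it remains to show that $\sum_{s=s_0+1}^tW_s(x)\le CL^2T$.

The map $\Gamma_s(n)=v_{s-1}(x,n)-v_s(x,n)$ is a positive semidefinite quadratic form in $n$, and $W_s(x)=\Gamma_s(n_s)$. Call an integer interval $(s_0+j2^k,\,s_0+(j+1)2^k]\subseteq(s_0,t]$ a *block of level $k$*, where $0\le k<L$. The interval $(s_0,s-1]$ is a disjoint union of at most $L$ blocks. So $n_s$ is the sum of $n_{s_0}$, $\delta_{y_s}$, and at most $L$ measures $n_I$. By the Cauchy–Schwarz inequality,
$$W_s(x)\le(L+2)\Big(\Gamma_s(n_{s_0})+\Gamma_s(\delta_{y_s})+\sum_{\text{blocks }I:\ \max I<s}\Gamma_s(n_I)\Big).$$
We sum each of the three terms over $s_0<s\le t$.

- The first sum telescopes. It is at most $v_{s_0}(x,n_{s_0})\le CT$, by (5).
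- The second sum is at most $T$, because the prior variance is at most $1$.
- For a fixed block $I$, the sum over $s>\max I$ telescopes to at most $v_{\max I}(x,n_I)\le C(V_h(n_I)^2+|I|)$. Blocks of one level are disjoint, so by (1) they contribute at most $C(V_h(n_t)^2+T)\le CT$ in total.

There are $L$ levels, which gives the required bound $CL^2T$. None of the constants depends on $\rho$, so $C_1$ can be chosen to dominate them. ∎

We also take $C_1$ large enough that $\Delta\ge b$ and $\Delta\ge\sqrt T\log(T|X|)$.

**Lemma 7 (discarding is safe).** *In every round $t$:*

*(a) every maximizer of $F_t$ on $X$ belongs to $A_t$;*

*(b) every $x\in X\setminus A_t$ has $F_t(x)\le F_t^*-6\Delta$;*

*(c) every cell kept at depth $h$ satisfies (3).*

*Proof.* For $h<h_t$, we have $V_h(n_t)>\sqrt T$. Lemmas 1(b) and 4(a) then give
$$|\hat F(x)-F_t(x)|\le C\sqrt L\,V_h(n_t)\le\tfrac14\rho V_h(n_t)$$
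at all grid points in the cells of $\mathcal C_{t,h}$, for large $C_1$. A grid point in a discarded cell is thus suboptimal by at least $\frac12\rho V_h(n_t)\ge\frac12\rho\sqrt T=6\Delta$. This proves (a) and (b). Since a maximizer is present at every depth, each kept cell contains a grid point within $\frac32\rho V_h(n_t)$ of $F_t^*$. This proves (c). ∎

**Lemma 8 (regret).** *For every player,*
$$\sup_{x\in[0,1]^{d_i}}F_T(x)-\sum_{t\le T}f(a_t)\le CL^3\sqrt T .$$

*Proof.* Define the potential
$$\Phi_t=\sqrt T\log\sum_{x\in A_t}e^{U_t(x)/\sqrt T}.$$
We have $\Phi_0\le\Delta$. Lemmas 6 and 7(a) give
$$F_t^*-\Delta\le\Phi_t\le F_t^*+2\Delta. \tag{6}$$

*Case 1: $h_t\ne h_{t-1}$.* There are at most $L$ such rounds. By (6) and Lemma 4(b),
$$\Phi_t-\Phi_{t-1}\le3\Delta+b\le\langle p_t,u_t\rangle+5\Delta .$$

*Case 2: $h_t=h_{t-1}$.* For $x\in A_t\setminus A_{t-1}$, Lemmas 6 and 7(b), together with (6), give
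$$U_t(x)\le F_{t-1}(x)+b+\Delta\le F_{t-1}^*-4\Delta\le\Phi_{t-1}-3\Delta .$$
Points that leave the active set only decrease the potential. Therefore
$$e^{(\Phi_t-\Phi_{t-1})/\sqrt T}\le\sum_xp_t(x)e^{u_t(x)/\sqrt T}+|X|e^{-3\Delta/\sqrt T}\le\Big(1+\frac1T\Big)\sum_xp_t(x)e^{u_t(x)/\sqrt T}.$$
The last step uses $u_t\ge-\Delta$ and $T|X|\le e^{\Delta/\sqrt T}$. By Hoeffding's lemma,
$$\Phi_t-\Phi_{t-1}\le\langle p_t,u_t\rangle+\frac{1+b^2/2}{\sqrt T}.$$

Summing over all rounds and using (6), we obtain $F_T^*\le\sum_t\langle p_t,u_t\rangle+CL\Delta$. Lemma 4(d) replaces the sum by $\sum_tf(a_t)$ at a cost of $CL\sqrt T$. Lemma 4(e) gives $\sup_xF_T(x)\le F_T^*+1$. ∎

### A.4 The final step of the proof of Theorem 1

By Lemma 8, the output is a $(CL^3/\sqrt T)$-CCE. Choose the least $T$ for which this is at most $\epsilon$. Then
$$L\le C\log\frac{2+\Lambda}{\epsilon\delta},\qquad T\le C\epsilon^{-2}L^6 .$$

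Every visited cell is a root or a child of a kept cell. By Lemmas 5 and 7(c), at most $CTL^{3+5d/(2\nu)}$ distinct cells are visited. A cell kept at depth $h$ also satisfies $\sqrt T<V_h(n_t)\le2^{-h\nu}T$. So $2^h<T^{1/(2\nu)}$, and at most $CT^{d/(2\nu)}$ distinct cells are visited.

Each visited cell accounts for at most $\ell^dT$ queries, and the playing phases use $MT$ more. The total is at most
$$CT\min\big\{TL^{3+5d/(2\nu)},\ T^{d/(2\nu)}\big\}\le C\epsilon^{-2-\min\{2,d/\nu\}}L^{15+3d/\nu}.\qquad∎$$

## B The proof of Theorem 2

We construct a game in which the minimizing player can play well only by offsetting the random payoff at many locations. A good strategy then encodes an estimate of all these values.

Write $f=m+g$ and $G(x)=g(x,0)$. Let $h$ be the largest integer with
$$\lambda:=\kappa2^{-h\nu}\ge1000\epsilon ,$$
so that $\lambda\le C\epsilon$. Set
$$h_0=\begin{cases}0&\text{if }d<2\nu,\\ \lceil\nu^{-1}\log_2h\rceil&\text{if }d=2\nu,\\ \lceil h(1-2\nu/d)\rceil&\text{if }d>2\nu.\end{cases}$$
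In each case,
$$\sum_{j=h_0}^h2^{(j-h_0)d/2-j\nu}\le C. \tag{7}$$

Fix a cell $c_0\subseteq[0,1]^d$ of depth $h_0$. Let $S$ be the set of centers of its depth-$h$ subcells of one fixed color. Then
$$N:=|S|=2^{(h-h_0-1)d}\ge C^{-1}\epsilon^{-\min\{2,d/\nu\}},$$
with an additional factor $\log^{-2}(1/\epsilon)$ on the right when $d=2\nu$. For small $\epsilon$, $N$ is divisible by $4$. Let $\bar G$ be the average of $G$ over $S$.

**Step 1: a small set of columns can offset $G$.** We claim that there are a constant $B_0$ and deterministic vectors $H_1,\dots,H_J\in[-B_0,B_0]^S$, with $J\le\epsilon^{-C}$, such that each has coordinate sum zero and
$$(\bar G-G(s))_{s\in S}\in\operatorname{conv}\{H_1,\dots,H_J\} \tag{8}$$
with probability at least $0.9$.

Let $I_j$ denote piecewise interpolation on the depth-$j$ stencils in $c_0$. Polynomial reproduction gives $I_jI_{j-1}=I_{j-1}$. The points of $S$ are stencil points, so on $S$,
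$$G=I_hG=I_{h_0}G+\sum_{j=h_0+1}^hI_j(G-I_{j-1}G).$$
Let $E_j$ be the vector of stencil values interpolated in the term of depth $j$. We have $\mathbb E\|E_{h_0}\|_2\le C$. For $j>h_0$, Lemma 1(a) with $n=\delta_0$ gives
$$\mathbb E\|E_j\|_2\le C2^{(j-h_0)d/2-j\nu}.$$
By (7) and Markov's inequality, $\sum_j\|E_j\|_2\le C'$ with probability at least $0.9$, for a constant $C'$.

Pad $E_j$ with zeros to the next power of two, say length $k_j$. Expand it in the $\pm1$ columns of a Hadamard matrix of that order. The coefficient vector has Euclidean norm $\|E_j\|_2/\sqrt{k_j}$, so its $\ell_1$ norm is at most $\|E_j\|_2$.

Interpolating a Hadamard column, with the padding ignored, gives a function on $S$ bounded by $C$. On the event above, $G|_S$ is a linear combination of these functions whose coefficients have $\ell_1$ norm at most $C'$. Multiply the functions by $\pm C'$ and subtract their averages over $S$. The resulting vectors satisfy (8).

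**Step 2: the prior mean.** Enlarge $B_0$ so that $\sup|g|\le B_0$ with probability at least $0.9$. Using the Hölder bound, choose $\zeta=\epsilon^C\le2^{-h}$ so that, with probability at least $0.9$,
$$|g(a)-g(a')|\le\epsilon\qquad\text{whenever }\|a-a'\|_\infty\le\zeta .$$
Let $\mathcal E$ be the intersection of these two events with (8). Then $\mathbb P(\mathcal E)\ge0.7$.

For $s\in S$, let $\alpha_s(x)=\max\{0,1-\|x-s\|_\infty/\zeta\}$. Let $\psi_1,\dots,\psi_J$ be tents of the same form, with radius $\zeta/(2J)$ and centers $y^1,\dots,y^J$. Place the centers so that these tents are positive on disjoint subsets of $[0,\zeta]^{d_2}$. Put $\alpha=\sum_s\alpha_s$ and $\psi=\sum_j\psi_j$. Both take values in $[0,1]$. Define
$$m(x,y)=\sum_{s,j}H_j(s)\alpha_s(x)\psi_j(y)+2B_0\big(\alpha(x)-\psi(y)\big).$$
This mean is bounded by $B=3B_0$. Its Lipschitz constant is at most $CJ/\zeta\le\epsilon^{-C}$.

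**Step 3: a good strategy estimates $G$.** Work on $\mathcal E$. Let $q^*$ put the weights from (8) on the points $y^j$. If $\alpha_s(x)=t>0$, then
$$f(x,q^*)\le t(\bar G-G(s))-2B_0(1-t)+G(s)+\epsilon\le\bar G+\epsilon .$$
If $\alpha(x)=0$, then $f(x,q^*)\le-B_0\le\bar G$. Thus $\inf_yf(p,y)\le f(p,q^*)\le\bar G+\epsilon$ for every $p$. Any output $(p,q)$ with gap at most $\epsilon$ therefore satisfies
$$\sup_xf(x,q)\le\bar G+2\epsilon .$$

Define $\hat H(s)=\sum_jH_j(s)\int\psi_j\,dq$. This vector is determined by the output and has coordinate sum zero. For every $s\in S$ and every $y$,
$$2B_0(1-\psi(y))+g(s,y)\ge G(s)-\epsilon .$$
This follows from the continuity bound when $\psi(y)>0$, and from $\sup|g|\le B_0$ when $\psi(y)=0$. Hence $f(s,q)\ge\hat H(s)+G(s)-\epsilon$.

So the numbers $\hat H(s)+G(s)-\bar G$ are all at most $3\epsilon$. They sum to zero, and therefore
$$\sum_{s\in S}\big|\hat H(s)+G(s)-\bar G\big|\le6\epsilon N. \tag{9}$$

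**Step 4: the estimate needs many queries.** Suppose that the algorithm makes at most $N\sigma^2/(2\lambda^2)$ queries. We bound the unconditional probability of (9).

Represent $g$ as in Lemma 2 at depth $h$. For $s\in S$, let $Q_s$ be the depth-$h$ cell containing $(s,0)$. These cells have the same color, so their bumps have disjoint supports. Condition on $g^\circ$ and on all coefficients other than the $\xi_{Q_s}$. Then $G(s)$ is a fixed number plus $\lambda\xi_{Q_s}$. Each query involves at most one of the remaining coefficients, with a multiplier of absolute value at most $\lambda$.

Condition also on the whole run, including the output. The $\xi_{Q_s}$ are then independent Gaussians with variances at least $(1+N_s\lambda^2/\sigma^2)^{-1}$, where $N_s$ counts the queries in the support of $\varphi_{Q_s}$. At least $N/2$ points have $N_s\le\sigma^2/\lambda^2$, and hence variance at least $1/2$. Form $N/4$ disjoint pairs of such points.

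For each pair, the difference between the two values of $\hat H+G$ is Gaussian with variance at least $\lambda^2$. Its absolute value is at most $\lambda/16$ with probability at most $1/(8\sqrt{2\pi})<1/20$. By Markov's inequality, with probability at least $0.9$, at least $N/8$ pairs have an absolute difference larger than $\lambda/16$. The left side of (9) is then at least $N\lambda/128>6\epsilon N$.

Thus (9) has probability at most $0.1$. The algorithm succeeds with probability at most $\mathbb P(\mathcal E^c)+0.1\le0.4$. Finally, $N\sigma^2/(2\lambda^2)\ge C^{-1}N\epsilon^{-2}$, which is the budget stated in the theorem. ∎
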